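# Consistency filters for sampled-data extremum seeking control: from nominal to robust convergence for Lipschitz, convex and smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampled-data extremum seeking theorem of Khong, Nešić, Tan and Manzie assumes that the optimisation algorithm in the loop tolerates measurement errors. It is shown that convergence on exact data over a class of functions is enough, provided a filter is placed between plant and algorithm. For a uniformly asymptotically stable plant, bounded initial states and a long enough sampling period, the filter turns the entire closed-loop run into an error-free run on one function of the class. That function is uniformly close to the steady-state map. Three classes are treated. Lipschitz functions need one probe per iteration. Convex Lipschitz functions need $m+1$ probes for $m$ inputs, if the steady-state map is continuously differentiable. Functions with two-sided curvature bounds need at most $N(m+1)$ probes, if the steady-state map meets the bounds with a margin; $N$ depends only on the bounds and the margin. The error does not grow with the number of iterations, whereas the bound for the black-box reduction of Kerger, Molinaro, Jiang and Basu grows linearly.

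*Key words:* Extremum seeking, sampled-data control, global optimisation, inexact oracles, robustness, multi-unit systems

## 1 Introduction

A stable plant whose input is held constant eventually reveals one value of its steady-state input-output map. Sampled-data extremum seeking uses this fact to connect the plant to a numerical optimisation algorithm (Teel and Popović, 2001). Every measurement contains a residual transient, so the algorithm never receives the exact data for which its convergence was proved. The data may not even be consistent with any function.

Khong et al. (2013a) gave a general theory of this interconnection. Their Theorem 12 yields semi-global practical convergence to the global minimisers, on the assumption that the algorithm still converges approximately under all sufficiently small additive errors. Their Theorem 19 yields practical asymptotic stability for stable algorithms that are time-invariant and multi-step consistent. Such properties have to be verified method by method. This has been done for the Piyavskii-Shubert method (Nešić et al., 2013) and for DIRECT (Khong et al., 2013b). Later work covers gradient and stochastic approximation methods (Khong et al., 2015), event-triggered sampling (Poveda and Teel, 2017) and barrier methods (Hazeleger et al., 2019). Inexact evaluations are also mostly studied for specific methods in the optimisation literature (d'Aspremont, 2008; Devolder et al., 2014; de Montbrun and Gerchinovitz, 2024; Suvorikova et al., 2026).

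An exception, and the closest precedent for the present work, is due to Kerger et al. (2024). They modify inexact first-order data online so that an arbitrary convex optimisation algorithm sees exact data from a nearby convex function. Their error bound is proportional to the number of queries. It therefore gives no asymptotic conclusion for a feedback loop that runs forever at a fixed sampling period.

This paper constructs filters whose error is independent of the number of queries, and uses them to remove the robustness hypothesis from the sampled-data theorem. The main result states that the closed loop reproduces an exact run of the algorithm on a single function close to the steady-state map. It holds for every algorithm in three settings: Lipschitz maps, continuously differentiable convex Lipschitz maps, and maps lying strictly inside given curvature bounds. The last two require room for small probes around the search domain. Convergence guarantees that hold for every exact run on the class then pass to the closed loop up to an arbitrarily small residual. Stability estimates do so too when the minimiser is unique.

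Section 2 specifies the plants and Section 3 constructs the filters. The main theorem is proved in Section 4, and stability is treated in Section 5. Section 6 compares the results with earlier work. Multiple units are considered in Section 7. The examples in Section 8 show that the filter and its additional probes are needed.

## 2 Dynamical systems

The Euclidean norm is written $|\cdot|$, and $\|x\|_{\mathcal Y}$ is the distance from $x$ to a set $\mathcal Y$. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ increases strictly from zero and each $\beta(s,\cdot)$ decreases to zero.

**Definition 1** *A plant is a time-invariant system with state $x$ in a Banach space, input $v$ in a compact set $\mathcal V\subset\mathbb R^m$, and real output $y=h(x)$. Its response to a constant input is denoted $x(t,x_0,v)$. Responses to piecewise constant inputs are obtained by concatenation.*

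**Assumption 2** *There are nonempty sets $\mathcal A(v)$, $v\in\mathcal V$, with the following properties.*

(i) *$R:=\sup_{v\in\mathcal V}\sup_{x\in\mathcal A(v)}\|x\|<\infty$.*

(ii) *The map $h$ is Lipschitz on bounded sets and takes a constant value $Q(v)$ on $\mathcal A(v)$.*

(iii) *For each $\Delta>0$ there is a $\beta\in\mathcal{KL}$ such that $\|x(t,x_0,v)\|_{\mathcal A(v)}\le\beta(\|x_0\|_{\mathcal A(v)},t)$ whenever $v\in\mathcal V$, $t\ge0$ and $\|x_0\|_{\mathcal A(v)}\le\Delta$.*

This follows Khong et al. (2013a, Assumption 2), with local Lipschitz continuity of $h$ understood on bounded sets. The next statement is essentially their Lemma 10.

**Lemma 3** *Given $\Delta,\nu>0$, there is a $T_0>0$ with the following property. If $T\ge T_0$, the input equals $v_j\in\mathcal V$ on $[jT,(j+1)T)$, and $\|x_0\|_{\mathcal A(v_0)}\le\Delta$, then*
$$|y(jT)-Q(v_{j-1})|\le\nu,\qquad \|x(jT)\|_{\mathcal A(v_j)}\le1+2R,\qquad j\ge1.$$

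**PROOF.** Let $\beta$ correspond to $\Delta':=\max\{\Delta,1+2R\}$, and let $L_h>0$ be a Lipschitz constant of $h$ on the ball of radius $R+1$. Choose $T_0$ with $\beta(\Delta',T_0)\le\min\{1,\nu/L_h\}$. A hold that starts within $\Delta'$ of its attractor ends within $\min\{1,\nu/L_h\}$ of it. The output error is then at most $\nu$, and the distance to the next attractor is at most $1+2R\le\Delta'$. Induction completes the proof. □

## 3 Extremum seeking controllers

Let $\Omega\subset\mathcal V$ be a nonempty compact search domain. Put $y^*:=\min_\Omega Q$ and $\mathcal C:=\arg\min_\Omega Q$, and write $\mathcal C_F:=\arg\min_\Omega F$ for other continuous functions $F$.

For $a\le b$, let $\mathcal S_{a,b}$ consist of the functions $F:\mathbb R^m\to\mathbb R$ for which $F-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-F$ are convex. They have Lipschitz gradients, are strongly convex if $a>0$, and may be nonconvex if $a<0$.

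**Assumption 4** *The map $Q$ and a class $\mathcal F$ satisfy one of the following, where $L>0$.*

(L) *$\mathcal F$ is the class of $L$-Lipschitz functions on $\Omega$, and $Q|_\Omega\in\mathcal F$.*

(C) *$\mathcal F$ is the class of convex $L$-Lipschitz functions on $\mathbb R^m$, and $Q$ extends to a continuously differentiable member of $\mathcal F$.*

(S) *$\mathcal F=\mathcal S_{a,b}$, and $Q$ extends to a member of $\mathcal S_{a_0,b_0}$, where $a<a_0\le b_0<b$.*

*In cases (C) and (S), $\mathcal V$ contains a neighbourhood of $\Omega$, and the extension is also denoted $Q$.*

**Definition 5** *An algorithm $\Sigma$ is any rule, possibly set-valued, that selects $u_k\in\Omega$ from the earlier iterates and the replies received to them. A reply is a number $\tilde y_k$ in case (L), and a pair $(\tilde y_k,\tilde g_k)$ otherwise. A run is* nominal on $F\in\mathcal F$ *if, for all $k$, $\tilde y_k=F(u_k)$ and, in addition, $\tilde g_k\in\partial F(u_k)$ in case (C) or $\tilde g_k=\nabla F(u_k)$ in case (S).*

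No continuity, time-invariance or finite memory is required of $\Sigma$, and it may ignore $\tilde g_k$.

A *filter* receives $u_k$, takes inexact readings of $Q$, and issues the reply. Its difficulty is that replies cannot be withdrawn: each one constrains all later ones, so errors could accumulate. The following construction prevents this.

Let $\mathcal G$ be a family of real functions on a set $X$. Suppose it contains the pointwise supremum of each nonempty subfamily that is pointwise bounded above. Fix $\varphi\in\mathcal G$ and $E\ge0$. A *cap* is a function $c:X\to\mathbb R$ with $c\le\varphi+E$. It *covers* $p\in X$ if some $\psi\in\mathcal G$ satisfies
$$\psi\le\min\{\varphi,c\},\qquad\psi(p)=\varphi(p).$$
The *envelope* of a cap $c$ and a finite set $D\subset X\times\mathbb R$ is
$$\Phi:=\sup\{\psi\in\mathcal G:\ \psi\le c,\ \ \psi(p)\le q\ \text{ for all }(p,q)\in D\}.\tag{1}$$
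Formula (1) does not involve $\varphi$, which will be unknown to the filter.

**Lemma 6** *Start with $D=\emptyset$ and a cap that covers some point. Perform any finite or infinite sequence of the operations*

- *raise: replace $c$ by $\max\{c,c'\}$, where $c'$ is a cap;*
- *commit: choose a point $p$ covered by $c$ and add $(p,\Phi(p))$ to $D$.*

*At every stage $\Phi\in\mathcal G$, and $\Phi$ dominates each $\psi\in\mathcal G$ with $\psi\le\min\{\varphi,c\}$. The envelopes are nondecreasing. Moreover, there is a $\Psi\in\mathcal G$ with $\varphi\le\Psi\le\varphi+E$ that dominates all the envelopes and satisfies $\Psi(p)=q$ for every committed pair $(p,q)$.*

**PROOF.** The induction hypothesis is that $q\ge\varphi(p)$ for all $(p,q)\in D$. Under it, every $\psi\in\mathcal G$ with $\psi\le\min\{\varphi,c\}$ is admissible in (1). Such a $\psi$ exists, so $\Phi\in\mathcal G$, and $\Phi$ is itself admissible. Also $\Phi(p)\ge\varphi(p)$ at every covered point. A commit therefore preserves the hypothesis.

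A raise enlarges the admissible family. A commit shrinks it but keeps $\Phi$ admissible, and so leaves $\Phi$ unchanged. The envelopes $\Phi_n$ are thus nondecreasing and bounded by $\varphi+E$. Set
$$\Psi:=\max\{\varphi,\ \sup_n\Phi_n\}\in\mathcal G.$$
Suppose $(p,q)$ is committed at stage $n$, so that $\Phi_n(p)=q$. Earlier envelopes are at most $q$ at $p$ by monotonicity, and later ones by (1). Since $\varphi(p)\le q$, it follows that $\Psi(p)=q$. □

In the three propositions below, the points $u_k\in\Omega$ and the reading errors are arbitrary. In particular, they may depend on earlier replies.

### 3.1 Lipschitz maps

**Proposition 7** *Let $Q$ be $L$-Lipschitz on $\Omega$, and let the readings satisfy $|\hat y_k-Q(u_k)|\le\nu$. With $\min\emptyset=\infty$, define*
$$\tilde y_k:=\min\Big\{\max_{j\le k}\big(\hat y_j-L|u_k-u_j|\big),\ \min_{j<k}\big(\tilde y_j+L|u_k-u_j|\big)\Big\}.\tag{2}$$
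*There is an $L$-Lipschitz $F$ with $\sup_\Omega|F-Q|\le\nu$ and $F(u_k)=\tilde y_k$ for all $k$.*

**PROOF.** Let $\mathcal G$ be the $L$-Lipschitz functions on $X=\Omega$, and take $\varphi=Q-\nu$ and $E=2\nu$. The function $c_k:=\hat y_k-L|\cdot-u_k|$ is at most $Q+\nu$, so it is a cap. It covers $u_k$ by means of $\psi=\varphi(u_k)-L|\cdot-u_k|$.

At step $k$, raise by $c_k$ and commit $u_k$. The envelope just before this commit is
$$\min\Big\{\max_{j\le k}c_j,\ \min_{j<k}\big(\tilde y_j+L|\cdot-u_j|\big)\Big\},$$
because this function is admissible and dominates every admissible function. The committed value is therefore (2). Take $F=\Psi$. □

The filter does not use $\nu$. The bound cannot be lowered, since zero readings are compatible with both $Q\equiv\nu$ and $Q\equiv-\nu$.

### 3.2 Convex maps

**Proposition 8** *Let $Q$ be convex and $L$-Lipschitz on $\mathbb R^m$. Let the readings satisfy $|\hat y_k-Q(u_k)|\le\nu$ and $|\hat g_k-g_k|\le\eta$ for some $g_k\in\partial Q(u_k)$. There is a filter, depending only on $L$ and $\Omega$, whose replies are the values and subgradients of one convex $L$-Lipschitz $F:\mathbb R^m\to\mathbb R$ with*
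$$\sup_\Omega|F-Q|\le\zeta:=\nu+\eta\operatorname{diam}\Omega.\tag{3}$$

**PROOF.** Let $\mathcal G$ consist of the restrictions to $X=\Omega$ of convex $L$-Lipschitz functions on $\mathbb R^m$. It has the supremum property, since a family of such functions that is bounded above at one point is bounded above at each point. Take $\varphi=Q-\zeta$ and $E=2\zeta$, and define
$$c_k(z):=\hat y_k+\langle\hat g_k,z-u_k\rangle,\qquad\ell_k(z):=Q(u_k)+\langle g_k,z-u_k\rangle.$$
On $\Omega$, $|c_k-\ell_k|\le\zeta$ and $\ell_k\le Q$. Hence $c_k$ is a cap, and it covers $u_k$ by means of $\ell_k-\zeta\in\mathcal G$.

At step $k$, raise by $c_k$ and commit $u_k$. Since $\Phi\in\mathcal G$, there is an affine $A_k$ with $|\nabla A_k|\le L$, $A_k\le\Phi$ on $\Omega$, and $A_k(u_k)=\Phi(u_k)$. The reply is $(A_k(u_k),\nabla A_k)$.

Let $F$ be the supremum of all affine functions with gradient norm at most $L$ that lie below $\Psi$ on $\Omega$. It is convex and $L$-Lipschitz, and it equals $\Psi$ on $\Omega$ because $\Psi\in\mathcal G$. This gives (3). Finally, $F\ge A_k$ on $\mathbb R^m$ and $F(u_k)=A_k(u_k)$, so $\nabla A_k\in\partial F(u_k)$. □

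### 3.3 Smooth maps

The class $\mathcal S_{a,b}$ is not closed under suprema, so Lemma 6 is applied after a transformation. First normalise by setting
$$f:=\frac{Q-\frac a2|\cdot|^2}{b-a},\qquad\sigma:=\frac{a_0-a}{b-a},\qquad\theta:=\frac{b_0-a}{b-a}.\tag{4}$$
Then $0<\sigma\le\theta<1$ and $f\in\mathcal S_{\sigma,\theta}$, while $\mathcal S_{a,b}$ becomes $\mathcal S_{0,1}$.

Two standard facts are used (Rockafellar and Wets, 1998), with $^*$ denoting convex conjugation.

- For a finite convex $\Phi$, the Moreau envelope $\mathsf M\Phi(u):=\min_z\{\Phi(z)+\frac12|u-z|^2\}$ belongs to $\mathcal S_{0,1}$. The minimiser $\operatorname{prox}_\Phi(u)$ is unique, $\nabla\mathsf M\Phi(u)=u-\operatorname{prox}_\Phi(u)$, and $(\mathsf M\Phi)^*=\Phi^*+\frac12|\cdot|^2$.
- Conjugation maps $\mathcal S_{s,t}$ onto $\mathcal S_{1/t,1/s}$ for $0<s\le t$.

Consequently $\varphi:=(f^*-\frac12|\cdot|^2)^*$ satisfies
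$$\mathsf M\varphi=f,\qquad\varphi\in\mathcal S_{\sigma/(1-\sigma),\lambda}\subset\mathcal S_{\sigma,\lambda},\qquad\lambda:=\frac{\theta}{1-\theta}.$$
For any $w$, the point $p=w-\nabla f(w)$ equals $\operatorname{prox}_\varphi(w)$. Hence
$$\nabla\varphi(p)=\nabla f(w),\qquad\varphi(p)=f(w)-\tfrac12|\nabla f(w)|^2.\tag{5}$$
Write $\ell_p$ for the affine tangent to $\varphi$ at $p$, and let $\mathcal G$ be the finite convex functions on $X=\mathbb R^m$.

For $\eta>0$, an *$\eta$-reading at $w$* is a pair $(\hat f,\hat g)$ with $|\hat f-f(w)|\le\eta^2$ and $|\hat g-\nabla f(w)|\le\eta$. Set
$$r:=\frac{10\eta}{\theta(1-\theta)},\qquad E:=\frac{2\lambda^2r^2}{\sigma}=\frac{200\,\eta^2}{\sigma(1-\theta)^4}.\tag{6}$$
With a reading, associate the point $\hat p:=w-\hat g$ and the functions
$$\hat\ell(z):=\hat f-\tfrac12|\hat g|^2+\langle\hat g,z-\hat p\rangle,\qquad c(z):=\hat\ell(z)+\tfrac\sigma4|z-\hat p|^2+\tfrac34E.\tag{7}$$

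**Lemma 9** *The function $c$ in (7) is a cap. If $|p'-\hat p|\le r$, then $\ell_{p'}\le c$, so $c$ covers $p'$.*

**PROOF.** Let $p=w-\nabla f(w)$ and $e=\hat g-\nabla f(w)$, so that $\hat p=p-e$. By (5),
$$\hat\ell(z)-\ell_p(z)=\hat f-f(w)+\langle e,z-p\rangle+\tfrac12|e|^2.$$
It follows that
$$|\hat\ell(z)-\ell_p(z)|\le\tfrac32\eta^2+\eta|z-p|.\tag{8}$$
Put $t=|z-p|$. Strong convexity of $\varphi$ and maximisation over $t$ give
$$\begin{aligned}c(z)-\varphi(z)-\tfrac34E&\le\tfrac32\eta^2+\eta t+\tfrac\sigma4(t+\eta)^2-\tfrac\sigma2t^2\\&\le\Big(\tfrac32+\tfrac\sigma4+\tfrac{(1+\sigma/2)^2}{\sigma}\Big)\eta^2\le\frac{4\eta^2}\sigma\le\frac E4.\end{aligned}$$
Thus $c$ is a cap.

For the second claim, (6) implies $(1+\lambda)\eta\le\lambda r/10$. Convexity and smoothness of $\varphi$, together with (8), give
$$\ell_{p'}(\hat p)\le\varphi(\hat p)\le\ell_p(\hat p)+\tfrac\lambda2\eta^2\le\hat\ell(\hat p)+\tfrac{5+\lambda}2\eta^2\le\hat\ell(\hat p)+\tfrac1{40}\lambda^2r^2.$$
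Also $|\nabla\varphi(p')-\hat g|\le\lambda(r+\eta)+\eta\le1.1\lambda r$. With $s=|z-\hat p|$, therefore,
$$\begin{aligned}\ell_{p'}(z)-c(z)&\le\tfrac1{40}\lambda^2r^2+1.1\lambda rs-\tfrac\sigma4s^2-\tfrac34E\\&\le(0.025+1.21-1.5)\frac{\lambda^2r^2}\sigma<0.\qquad\square\end{aligned}$$

**Algorithm 1** *The cap and the set $D$ are retained from one query to the next. On receiving a query $u$, put $w_1:=u$ and do the following for $j=1,2,\dots$*

(i) *Take an $\eta$-reading $(\hat f_j,\hat g_j)$ at $w_j$, put $\hat p_j:=w_j-\hat g_j$, and raise by the cap (7).*

(ii) *Let $\Phi_j$ be the envelope (1). Compute $z_j:=\operatorname{prox}_{\Phi_j}(u)$ and $d_j:=|z_j-\hat p_j|$.*

(iii) *If $d_j\le r$, commit $z_j$, reply $(\mathsf M\Phi_j(u),\,u-z_j)$, and await the next query. Otherwise put $w_{j+1}:=z_j+\hat g_j$.*

**Proposition 10** *Algorithm 1 answers each query after at most*
$$N:=\Big\lceil\frac{13\,\theta^2}{\sigma(1-\theta)^4}\Big\rceil$$
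*readings, and after one reading if $16\theta^3\le\sigma(1-\theta)^2$. The readings are taken within $K\eta$ of the query, where $K$ depends only on $\sigma$ and $\theta$. All replies are the values and gradients of one $\bar F\in\mathcal S_{0,1}$ with $f\le\bar F\le f+E$ on $\mathbb R^m$.*

**PROOF.** By Lemma 9, every operation is of the kind allowed in Lemma 6.

*The first reading.* Let $g=\nabla f(u)$ and $p=u-g$. Since $|p-\hat p_1|\le\eta\le r/40$, Lemmas 6 and 9 give $\ell_p\le\Phi_j\le\varphi+E$ for each $j$. By (5), $\mathsf M\ell_p(u)=f(u)$. Hence
$$\mathsf M\Phi_j(u)\ge f(u),\qquad\mathsf M\Phi_j\le f+E.\tag{9}$$
Let $\tilde g=u-z_1=\nabla\mathsf M\Phi_1(u)$. For every $\xi\in\mathbb R^m$, convexity and (9) yield
$$f(u)+\langle\tilde g,\xi\rangle\le\mathsf M\Phi_1(u+\xi)\le f(u)+\langle g,\xi\rangle+\tfrac\theta2|\xi|^2+E.$$
Taking $\xi=(\tilde g-g)/\theta$ shows that $|\tilde g-g|^2\le2\theta E$. Thus
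$$d_1=|\tilde g-\hat g_1|\le\sqrt{2\theta E}+\eta.\tag{10}$$
If $16\theta^3\le\sigma(1-\theta)^2$, then $\sqrt{2\theta E}=2\lambda r\sqrt{\theta/\sigma}\le r/2$, and the first test succeeds.

*Further readings.* The function $\Phi_j+\frac12|u-\cdot|^2$ is 1-strongly convex with minimiser $z_j$, and $\Phi_{j+1}\ge\Phi_j$. Therefore
$$\mathsf M\Phi_{j+1}(u)\ge\mathsf M\Phi_j(u)+\tfrac12|z_{j+1}-z_j|^2.$$
By (9), $\sum_j|z_{j+1}-z_j|^2\le2E$.

Step (iii) gives $|w_{j+1}-w_j|=d_j$ and $\hat p_{j+1}-z_j=\hat g_j-\hat g_{j+1}$. As $\nabla f$ is $\theta$-Lipschitz,
$$d_{j+1}\le|z_{j+1}-z_j|+\theta d_j+2\eta.$$
Suppose $n$ readings have been taken. Summing, and using (10) and the Cauchy-Schwarz inequality, gives
$$(1-\theta)\sum_{j=1}^nd_j\le\sqrt{2E}+\sqrt{2E(n-1)}+2n\eta\le2\sqrt{En}+2n\eta.\tag{11}$$
If all $n$ tests fail, the left side exceeds $(1-\theta)nr$. Since $2\eta\le(1-\theta)r/5$, this forces
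$$n<\frac{25E}{4(1-\theta)^2r^2}=\frac{12.5\,\theta^2}{\sigma(1-\theta)^4}.$$
Hence one of the first $N$ tests succeeds.

Moreover, $|w_{n+1}-u|\le\sum_{j\le n}d_j$. By (6) and (11), this is at most $K\eta$ for some $K=K(\sigma,\theta)$. This bound on $w_{n+1}$ uses the accuracy of preceding readings only.

*Consistency.* Take $\Psi$ from Lemma 6 and put $\bar F:=\mathsf M\Psi$. Then $\bar F\in\mathcal S_{0,1}$ and $f\le\bar F\le f+E$. Suppose $z_j$ was committed for the query $u$. Since $\Psi\ge\Phi_j$ with equality at $z_j$, the point $z_j$ also minimises $\Psi+\frac12|u-\cdot|^2$. Thus $\bar F(u)=\mathsf M\Phi_j(u)$ and $\nabla\bar F(u)=u-z_j$. □

## 4 Sampled-data extremum seeking control

The filter is now connected to the plant through a zero-order hold and a sampler of period $T$. A *probe* holds one input for one period and samples the output at its end. The algorithm communicates only with the filter.

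**Theorem 11** *Let Assumptions 2 and 4 hold, and let $\Delta,\varepsilon>0$. There are a filter and a $T_0>0$ such that the following holds for every $T\ge T_0$, every algorithm $\Sigma$, and every closed-loop run with $\|x_0\|_{\mathcal A(u_0)}\le\Delta$.*

(i) *The entire run of $\Sigma$ is nominal on some $F\in\mathcal F$ with $\sup_\Omega|F-Q|\le\varepsilon$. The function $F$ may depend on the run.*

(ii) *Each iteration takes one probe in case (L), $m+1$ probes in case (C), and at most $N(m+1)$ probes in case (S). The number $N$ depends only on $a,a_0,b_0,b$, and can be taken to be $1$ if*
$$(a_0-a)(b-b_0)^2\ge16(b_0-a)^3.\tag{12}$$

(iii) *During iteration $k$ the plant input is within $\varepsilon$ of $u_k$. In case (L) it equals $u_k$.*

**PROOF.** Take $T_0$ from Lemma 3, with $\nu$ chosen below. Every probe in $\mathcal V$ then has error at most $\nu$.

In case (L), let $\nu=\varepsilon$, probe $u_k$, and apply Proposition 7.

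In the other cases, a reading at $w$ is formed by probing $w,\ w+\sqrt\nu e_1,\dots,w+\sqrt\nu e_m$, where the $e_i$ are the coordinate vectors. The first sample is $\hat y$, and the forward difference quotients form $\hat g$. Let $\varpi$ be the modulus of continuity of $\nabla Q$ on the convex hull of $\mathcal V$. Then
$$|\hat y-Q(w)|\le\nu,\qquad|\hat g-\nabla Q(w)|\le\sqrt m\,\big(\varpi(\sqrt\nu)+2\sqrt\nu\big).\tag{13}$$
Choose $\rho\in(0,\varepsilon]$ so that all points within $\rho$ of $\Omega$ belong to $\mathcal V$.

In case (C), take one reading at $u_k$. For small $\nu$, one has $\sqrt\nu\le\rho$ and, by (13), $\zeta\le\varepsilon$ in (3). Proposition 8 gives the claims.

In case (S), $\varpi(s)\le\max\{|a_0|,|b_0|\}s$. After the normalisation (4), the bounds (13) give an $\eta$-reading with $\eta=K_1\sqrt{m\nu}$, where $K_1$ depends only on $a,a_0,b_0,b$. Choose $\nu$ so small that
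$$K\eta+\sqrt\nu\le\rho,\qquad(b-a)E\le\varepsilon.$$
Run Algorithm 1 and undo the normalisation in its replies. By induction on the readings, every probe lies within $\rho$ of the current iterate, and hence in $\mathcal V$. All readings are therefore valid. Proposition 10 gives the claims with $F=(b-a)\bar F+\frac a2|\cdot|^2$, and its one-reading condition is exactly (12). □

The conclusion of Khong et al. (2013a, Theorem 12) now follows from convergence on exact data alone.

**Corollary 12** *Let Assumptions 2 and 4 hold, and let $\Delta>0$ and $\mu>\delta\ge0$. There are a filter and a sampling period with the following property. Suppose every nominal run of $\Sigma$ on every $F\in\mathcal F$ satisfies $\limsup_k\|u_k\|_{\mathcal C_F}\le\delta$. Then, whenever $\|x_0\|_{\mathcal A(u_0)}\le\Delta$, the plant input satisfies*
$$\limsup_{t\to\infty}\|v(t)\|_{\mathcal C}\le\mu.$$
*The same filter and period serve all such algorithms.*

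**PROOF.** Define
$$\omega(\varepsilon):=\max\{\|u\|_{\mathcal C}:u\in\Omega,\ Q(u)\le y^*+2\varepsilon\}.\tag{14}$$
By compactness and continuity, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If $\sup_\Omega|F-Q|\le\varepsilon$, then $Q\le y^*+2\varepsilon$ on $\mathcal C_F$. Consequently $\|u\|_{\mathcal C}\le\|u\|_{\mathcal C_F}+\omega(\varepsilon)$ for every $u$. Apply Theorem 11 with $\omega(\varepsilon)+\varepsilon\le\mu-\delta$. □

**Remark 13** *Rates are inherited as well. If $F(u_k)-\min_\Omega F\le\alpha_k$ for all nominal runs on $\mathcal F$, then in closed loop*
$$Q(u_k)-y^*\le\alpha_k+2\varepsilon\qquad\text{for all }k.$$
*If the decay in Assumption 2(iii) is exponential, the proofs give $T_0=O(\log(1/\varepsilon))$ in case (L) and $T_0=O(\log(m/\varepsilon))$ in case (S).*

**Remark 14** *For a strongly convex $Q$, condition (12) holds with $a=a_0/2$ and $b=7b_0\sqrt{b_0/a_0}$. For a possibly nonconvex $Q$ with $a_0=-b_0<0$, it holds with $a=-2b_0$ and $b=22b_0$.*

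## 5 Asymptotically stable convergence

The stability theorem of Khong et al. (2013a, Theorem 19) is proved by repeatedly restarting the nominal algorithm from the current iterate. That argument uses time-invariance and multi-step consistency. Theorem 11 supplies one nominal run for the whole time axis, so neither property is needed below. In exchange, the nominal estimate is required for maps near $Q$, and the minimiser must be unique.

**Theorem 15** *Let Assumptions 2 and 4 hold, with $\mathcal C=\{u^*\}$. Suppose there are $\beta\in\mathcal{KL}$, $\delta\ge0$ and $\varepsilon_0>0$ such that*
$$\|u_k\|_{\mathcal C_F}\le\beta(\|u_0\|_{\mathcal C_F},k)+\delta,\qquad k\ge0,$$
*for every nominal run of $\Sigma$ on every $F\in\mathcal F$ with $\sup_\Omega|F-Q|\le\varepsilon_0$. Given $\Delta>0$ and $\mu>\delta$, there are a filter and a sampling period such that, if $\|x_0\|_{\mathcal A(u_0)}\le\Delta$, every plant input $v$ applied during iteration $k$ satisfies*
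$$|v-u^*|\le\beta(|u_0-u^*|,k)+\mu.$$

**PROOF.** Apply Theorem 11 with $\varepsilon\le\varepsilon_0$, and write $\omega=\omega(\varepsilon)$ as in (14). The set $\mathcal C_F$ is nonempty and lies within $\omega$ of $u^*$. Hence $\|u\|_{\mathcal C_F}$ and $|u-u^*|$ differ by at most $\omega$ for every $u$. It follows that
$$|v-u^*|\le\beta(|u_0-u^*|+\omega,k)+\delta+\omega+\varepsilon.$$
It remains to show that $\beta(s+\omega,k)-\beta(s,k)\to0$ as $\omega\to0$, uniformly in $s\in[0,\operatorname{diam}\Omega]$ and $k\ge0$. For $\omega\le1$ and $k\ge k_0$, the difference is at most $\beta(\operatorname{diam}\Omega+1,k_0)$, which is small for large $k_0$. Uniform continuity deals with the finitely many $k<k_0$. □

**Remark 16** *Suppose also that $\delta=0$, that $\Sigma$ can be started anywhere in $\Omega$, and that the sampling period may grow. Exact convergence then follows by restarting. In stage $j\ge1$, apply Theorem 15 with $\mu=2^{-j}$ and with $\max\{\Delta,1+2R\}$ in place of $\Delta$, as Lemma 3 permits. Choose $n_j\ge1$ with $\beta(\operatorname{diam}\Omega,n_j)\le2^{-j}$, and start the next stage from $u_{n_j}$ with a fresh filter. All inputs of stage $j+1$ lie within $\beta(2^{1-j},0)+2^{-j-1}$ of $u^*$, so $v(t)\to u^*$.*

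## 6 Relation to earlier work

### 6.1 The robustness assumption

Assumption 7 of Khong et al. (2013a) concerns all small error sequences, including those that make the data inconsistent. Corollary 12 concerns exact evaluations only. In case (L) no algorithm is lost by inserting the filter. Its replies are within $\nu$ of $Q(u_k)$, so an algorithm satisfying that assumption keeps its guarantee with the same sampling period. Section 8.1 shows that further algorithms are gained.

### 6.2 Black-box reductions

The idea of repairing inexact data online for an arbitrary optimisation algorithm is due to Kerger et al. (2024). For convex Lipschitz functions, their additional optimisation error after $n$ queries is of order $n\zeta$ in the notation of (3). Proposition 8 reduces it to $2\zeta$ for all $n$, still with one first-order reading per query.

For smooth convex functions, their error bound also grows with $n$, and the smoothness constant is enlarged by a dimension-dependent factor. The constants of Proposition 10 depend on neither $n$ nor $m$. However, the margin $a<a_0$ means that it guarantees a convex $F$ only for strongly convex $Q$. There is no conflict with the error accumulation found by Devolder et al. (2014), whose oracle need not return a vector close to the gradient of a smooth function.

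Several other ingredients are borrowed. Filters that enforce a property on queried data appear in Ailon et al. (2008) and, for the Lipschitz property, in Jha and Raskhodnikova (2013). The cones in (2) are those of McShane (1934), and Proposition 7 is an elementary online form of his extension. Envelopes such as (1) are standard in abstract convexity (Rubinov, 2000). Passing from smooth to nonsmooth convex interpolation by conjugation follows Taylor et al. (2017). The new elements are the covering invariant of Lemma 6, which stops errors from accumulating, and its enforcement for smooth classes by Algorithm 1.

### 6.3 Discussion

The results have three further limitations. Since $F$ depends on the run, guarantees that hold only with high probability over an algorithm's random choices need not transfer. Algorithms that request Hessians are not covered, because $F$ need not be twice differentiable. Finally, the filters store all past readings, and in cases (C) and (S) they solve convex problems of growing size. Only probes have been counted.

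## 7 Multi-unit paradigms

Consider $M$ plants satisfying Assumption 2, with steady-state maps $Q_1,\dots,Q_M$ and average $Q_a$. A parallel algorithm selects $u_k^1,\dots,u_k^M\in\Omega$ in each period, one point per unit. Khong et al. (2013a, Theorem 34) assume that this algorithm is robust to the mismatch between units, with an unspecified accuracy. The filter (2) removes that assumption and makes the accuracy explicit.

**Corollary 17** *Let $Q_a$ be $L$-Lipschitz on $\Omega$, with $\sup_\Omega|Q_i-Q_a|\le\gamma$ for all $i$. Suppose that on exact evaluations of any $L$-Lipschitz $F$, every run of the parallel algorithm satisfies $F(u_k^i)\to\min_\Omega F$ for all $i$. Given $\Delta,\varepsilon>0$, there is a sampling period such that, with the filter (2),*
$$\limsup_{k\to\infty}Q_a(u_k^i)\le\min_\Omega Q_a+2\gamma+2\varepsilon,\qquad i=1,\dots,M,$$
*whenever each unit starts within $\Delta$ of the attractor of its first input.*

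**PROOF.** Apply Lemma 3 to each unit with $\nu=\varepsilon$, and take the largest period. Every sample is within $\gamma+\varepsilon$ of the corresponding value of $Q_a$. Pass the $M$ samples of each period through (2) in a fixed order. By Proposition 7, the run is nominal on an $L$-Lipschitz $F$ with $\sup_\Omega|F-Q_a|\le\gamma+\varepsilon$. The claim follows. □

## 8 Examples

### 8.1 An algorithm that needs the filter

Take $\dot x=-x+v$, $y=x$, $\Omega=\mathcal V=[0,1]$ and $L=1$. Then $Q(v)=v$ and $\mathcal C=\{0\}$. Let $\Sigma$ query $u_0=u_1=\frac12$. If the two replies differ, it outputs $1$ forever. Otherwise it follows the rule of Piyavskii (1972) and Shubert (1972),
$$u_{k+1}\in\arg\min_{u\in\Omega}\max_{j\le k}\{\tilde y_j-|u-u_j|\}.$$

In a nominal run on a 1-Lipschitz $F$, this rule gives $F(u_j)-|u_{k+1}-u_j|\le\min_\Omega F$ for $k\ge1$ and $j\le k$. Taking consecutive terms of a convergent subsequence shows that every limit point minimises $F$. Corollary 12 therefore applies with $\delta=0$.

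Without the filter, the first two samples are $\frac12+e^{-T}(x_0-\frac12)$ and $\frac12+e^{-2T}(x_0-\frac12)$. They differ for every $T>0$ and every $x_0\ne\frac12$, and the input settles at the maximiser. Convergence on exact data is thus insufficient in the unfiltered loop, however long the sampling period.

### 8.2 Maps that need $m+1$ probes

**Proposition 18** *In case (C) or (S), let $u_0$ be an interior point of $\Omega$. There is an $\varepsilon_1>0$ with the following property. Suppose a deterministic filter issues its first reply after at most $m$ evaluations of $Q$, even exact ones. Then, for some $Q$ allowed by Assumption 4, every $F\in\mathcal F$ agreeing with that reply has $\sup_\Omega|F-Q|\ge\varepsilon_1$.*

**PROOF.** Put $a=a_0=0$ in case (C), and $L=1$ in case (S). Run the filter on $Q_0=\frac{a_0}2|\cdot|^2$. Its at most $m$ probes lie in a hyperplane $\{z:\langle\xi,z\rangle=s\}$ with $|\xi|=1$. The admissible maps $Q_0\pm L(\langle\xi,\cdot\rangle-s)$ therefore produce the same reply $(\tilde y,\tilde g)$.

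One of these maps, call it $Q$, satisfies $|\tilde g-\nabla Q(u_0)|\ge L$. Let $e$ be the unit vector along $\tilde g-\nabla Q(u_0)$. If $F\in\mathcal F$ agrees with the reply, convexity of $F-\frac a2|\cdot|^2$ gives
$$(F-Q)(u_0+te)-(F-Q)(u_0)\ge Lt-\tfrac12(a_0-a)t^2,\qquad t\ge0.$$
Fix $t>0$ so small that the right side is positive and the ball of radius $t$ about $u_0$ lies in $\Omega$. Take $\varepsilon_1$ to be half of the right side. □

The worst-case count of $m+1$ probes in Theorem 11 is therefore optimal among deterministic filters in case (C), and in case (S) under (12).

## 9 Conclusions

For the three classes of Assumption 4, robustness of the optimisation algorithm need not be assumed in sampled-data extremum seeking. A filter makes the closed-loop run an exact run on a nearby function, with an error that does not grow with time. Convergence, worst-case rates and, for a unique minimiser, stability estimates carry over up to an arbitrarily small residual. It remains open whether, for strongly convex maps, one reading per iteration can suffice with only a constant-factor loss in condition number.
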